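\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\boldsymbol\eta}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Trading Gradient Signs for Modulus Bits:\\ A Square-Root Law for Sign-Prioritized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-prioritized federated learning protects the signs of a gradient and tolerates the loss of its moduli. We determine how far signs can replace moduli for smooth convex losses in $d$ dimensions. Suppose that the server receives the sign vector in every round, the exact moduli with probability $p$, and a total of $Q<d$ further bits. We prove that, at every fixed and sufficiently small accuracy, the minimax number of rounds is $\min\{1/p,\sqrt{d/(Q+1)}\}$ up to logarithmic factors. Thus signs alone cost $\sqrt d$ rounds, quadratically fewer than the standard guarantee for sign descent. A single extra bit per round lowers the cost to $d^{1/3}$, and $B$ extra bits per round lower it to $(d/B)^{1/3}$. The upper bound comes from a deterministic sweep that emulates a gradient step without estimating any modulus. The lower bound covers all randomized algorithms and all encodings of the extra bits. We also show that the worst-case benefit of signs disappears for two sufficiently heterogeneous devices.
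\end{abstract}

\section{Introduction}
In wireless federated learning (FL), devices send gradients to a parameter server (PS) over links that cannot protect every bit. Gradient signs are natural candidates for protection, since they cost one bit per coordinate and define a descent direction \cite{signsgd,obda}. Yue \emph{et al.} \cite{spfl} built sign-prioritized FL (SP-FL) on this idea. Signs and moduli travel in separate packets, and the PS reuses a sign packet whose modulus packet is lost. Their analysis bounds one step of one update rule. It leaves open the question behind the design: \emph{if the PS makes the best possible use of what it receives, how many sign packets does it take to make up for missing moduli?}

One line of work analyzes particular sign methods. Sign descent is steepest descent in the $\ell_\infty$ norm, and its guarantees involve the $\ell_\infty$ smoothness constant \cite{karimi,balles,xie}. For an $L$-smooth convex loss with a minimizer of Euclidean norm at most $R$, they give $O(dLR^2/\epsilon)$ rounds to reach accuracy $\epsilon$. This is $d$ times the guarantee for gradient descent. Rprop \cite{rprop} adapts its steps to sign changes. Closest to our algorithm, Leplat \emph{et al.} \cite{leplat} set the velocity of a coordinate to zero after a sign crossing. Their guarantees are again expressed through $\ell_\infty$ or separable smoothness.

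A second line studies limited oracles. Ramdas and Singh \cite{ramdas} query one noisy coordinate sign at a time, and Basu \emph{et al.} \cite{basu} prove lower bounds for single-bit first-order queries. Anikin \emph{et al.} \cite{anikin} query whole sign vectors, as we do. They obtain a minimax result for functions whose signs point toward the minimizer in every coordinate, a property that convex losses usually lack. A third line changes the packet itself, through error feedback \cite{ef} or random rotation \cite{drive}. Those codes lie outside our model, which keeps the raw sign packet of SP-FL.

To our knowledge, the optimal dependence on $d$ was unknown even for signs alone, as was the trade-off between signs and modulus information. We settle both at fixed accuracy. Our contributions are as follows.
\begin{itemize}
\item We show that $\sqrt d$ sign packets emulate a Euclidean gradient step up to logarithmic factors. This gives a deterministic sign-only method with $O(\sqrt d\log d\cdot LR^2/\epsilon)$ rounds. The method speeds up when it receives occasional modulus packets or a short ranking of the largest moduli.
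\item We prove a converse for all randomized algorithms. It allows exact modulus packets and $Q$ bits that depend arbitrarily on the loss function.
\item Together these results give the minimax round complexity $\widetilde\Theta(\min\{1/p,\sqrt{d/(Q+1)}\})$ at fixed accuracy. Our bounds also track $\epsilon$, but they do not match in that parameter in general.
\end{itemize}

Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:conv} analyzes its convergence. Section~\ref{sec:limits} presents the converse and the minimax law. Section~\ref{sec:end} concludes, and the longer proofs follow in the appendices.

\textit{Notations:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $|\bg|$ is the vector of moduli. Vector inequalities are entrywise. We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. The one-bit sign is $s(x)=1$ for $x\ge0$ and $s(x)=-1$ otherwise. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d$ and $LR^2/\epsilon$. We take $d\ge2$ and $1/0=\infty$.

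\section{System Model and Proposed Strategy}\label{sec:model}
\subsection{Learning and Transmission Model}
The PS wants to minimize a loss $F:\mathbb R^d\to\mathbb R$. We first consider one link that carries the gradient of $F$. This also covers several devices with a common loss. Heterogeneous devices are treated in Section~\ref{sec:ext}.

In each round, the PS broadcasts a point $\bw$ of its choice. The uplink has three parts.
\begin{enumerate}
\item \textit{Sign packet:} The vector $s(\nabla F(\bw))$ always arrives.
\item \textit{Modulus packet:} The exact vector $|\nabla F(\bw)|$ arrives with probability $p\in[0,1]$, independently of everything else. Erasures are detected.
\item \textit{Side bits:} An error-free channel carries $Q$ bits over the whole run, on a schedule set by the PS. These bits may be any function of $F$, the history and shared randomness.
\end{enumerate}
The side bits model any short, strongly protected message, such as a quantized version of the gradient norm reported in \cite{spfl}.

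\subsection{Proposed Sign-Sweep Method}
\subsubsection{Sign Sweep}
Algorithm~\ref{alg:sweep} moves every coordinate against its initial sign in $n$ small steps. It freezes a coordinate for the rest of the sweep as soon as its sign changes. The sweep takes $n$ rounds, because $\cA_n$ is needed only in the analysis.

\begin{algorithm}[h]
\caption{$\mathrm{Sweep}(\bx,\br,n)$, with radii $\br\ge0$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Set $\by_0=\bx$, $\boldsymbol\sigma=s(\nabla F(\bx))$ and $\cA_0=[d]$.
\FOR{$t=1,\dots,n$}
\STATE Set $y_{t,i}=y_{t-1,i}-\sigma_ir_i/n$ for $i\in\cA_{t-1}$, and $y_{t,i}=y_{t-1,i}$ otherwise.
\STATE Set $\cA_t=\{i\in\cA_{t-1}:s(\partial_iF(\by_t))=\sigma_i\}$.
\ENDFOR
\STATE Return $\by_n$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Importance-Aware Radii}
Fix $k\in[d]$. Let $\operatorname{rank}(i)$ be the position of coordinate $i$ when the moduli at $\bx$ are sorted in decreasing order, with ties broken arbitrarily. The device lists the first $k-1$ indices over the side channel. For a target step length $\rho_0$, the PS sets
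\begin{equation}\label{eq:radii}
r_i=\frac{2\rho_0}{\sqrt{\min\{\operatorname{rank}(i),k\}}},\qquad\text{so that}\qquad\|\br\|^2\le4\rho_0^2D,\quad D\triangleq\frac dk+\ln k\le d.
\end{equation}
The choice $k=1$ uses no side bits.

\subsubsection{Training Procedure}
Put $h=\lceil\log_2(n+1)\rceil$, and let $\Pi$ be the projection onto the ball of radius $R$ about the origin. Algorithm~\ref{alg:train} places the sweep in the linear-coupling form of Nesterov's method \cite{coupling}. Its auxiliary sequence is updated at random, in the spirit of accelerated coordinate descent \cite{nes12}.

\begin{algorithm}[h]
\caption{Sign-Sweep Training, with parameters $(n,k,J)$}\label{alg:train}
\begin{algorithmic}[1]
\STATE Set $\bw_0=\bz_0=\mathbf 0$.
\FOR{$j=1,\dots,J$}
\STATE Set $\beta_j=2/(j+1)$ and $\bx_j=(1-\beta_j)\bw_{j-1}+\beta_j\bz_{j-1}$.
\STATE Broadcast $\bx_j$ for $n$ rounds. If a modulus packet arrives, set $\bz_j=\Pi\big(\bz_{j-1}-j\nabla F(\bx_j)/(32h^2L)\big)$. Otherwise set $\bz_j=\bz_{j-1}$.
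\STATE Form $\br$ by \eqref{eq:radii} at $\bx_j$ with $\rho_0=2\beta_jR$, and set $\bw_j=\mathrm{Sweep}(\bx_j,\br,n)$.
\ENDFOR
\STATE Return $\bw_J$.
\end{algorithmic}
\end{algorithm}

The procedure uses $2nJ$ rounds and $J(k-1)\lceil\log_2d\rceil$ side bits. The PS performs $O(d)$ operations per round.

\subsection{Problem Formulation}
A \emph{scheme} consists of a side-bit encoder and an adaptive, possibly randomized, strategy for the PS with output $\hat\bw$. We consider the following class of losses.

\begin{assumption}\label{as}
$F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F$ attains its minimum $F^*$ at a point $\bw^*$ with $\|\bw^*\|\le R$.
\end{assumption}

Let $T^*(p,Q)$ be the least $T\ge1$ for which some $T$-round scheme achieves $F(\hat\bw)-F^*\le\epsilon$ with probability at least $1/2$ for every such $F$. The accuracy enters through $N\triangleq LR^2/\epsilon$.

\section{Convergence Analysis of the Sign-Sweep Method}\label{sec:conv}
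\subsection{Preliminary Lemmas}
\begin{lemma}[{\cite[Thm.~2.1.5]{nes04}}]\label{lem:co}
If $F$ is convex and $L$-smooth, then for all $\bx,\by$,
\[
F(\by)\ge F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac1{2L}\|\nabla F(\by)-\nabla F(\bx)\|^2.
\]
\end{lemma}

Different coordinates freeze at different times, so we also need a maximal inequality. The following one is a discrete chaining bound of Garsia--Rodemich--Rumsey type \cite{grr}.

\begin{lemma}\label{lem:max}
For real numbers $x_0,\dots,x_n$ and $h=\lceil\log_2(n+1)\rceil$,
\[
\max_{\tau}(x_\tau-x_0)^2\le4h\sum_{0\le s<t\le n}\frac{(x_t-x_s)^2}{(t-s)^2}.
\]
\end{lemma}
\begin{proof}
Let $E$ be the double sum and fix $\tau$. Choose integer intervals $\{\tau\}=I_0\subset\dots\subset I_h=\{0,\dots,n\}$ with $|I_j|\le2|I_{j-1}|$. Let $m_j$ be the mean of the sequence over $I_j$, and put $\mathcal P_j=I_{j-1}\times(I_j\setminus I_{j-1})$. Since $|\mathcal P_j|\le|I_{j-1}|^2$, the Cauchy--Schwarz inequality gives
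\[
(m_j-m_{j-1})^2=\Big(\sum_{(s,t)\in\mathcal P_j}\frac{x_t-x_s}{|I_j||I_{j-1}|}\Big)^2\le\sum_{(s,t)\in\mathcal P_j}\frac{(x_t-x_s)^2}{(t-s)^2}.
\]
No unordered pair occurs twice among the $\mathcal P_j$. Hence $|x_\tau-m_h|\le\sqrt{hE}$. The same bound holds for $\tau=0$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{One-Step and Long-Term Convergence}
\begin{theorem}\label{thm:step}
Let $F$ be convex and $L$-smooth, $\bg=\nabla F(\bx)$ and $\bx^+=\mathrm{Sweep}(\bx,\br,n)$. For every $\bv$ with $0\le\bv\le\br/2$,
\begin{equation}\label{eq:step}
F(\bx^+)-F(\bx)\le-\langle\bv,|\bg|\rangle+8h^2L\|\bv\|^2+\frac{L\|\br\|^2}{n^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The vector $\bv$ may depend on the moduli, although the sweep never sees them. Since $|g_i|\le\|\bg\|/\sqrt{\operatorname{rank}(i)}$, the radii \eqref{eq:radii} allow $\bv=\rho|\bg|/\|\bg\|$ (or $\bv=0$ if $\bg=0$). Therefore
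\begin{equation}\label{eq:ball}
F(\bx^+)-F(\bx)\le-\rho\|\bg\|+8h^2L\rho^2+\frac{4LD\rho_0^2}{n^2}\qquad\text{for all }\rho\in[0,\rho_0].
\end{equation}

\begin{remark}
The usual analysis of $n$ sign steps of size $\br/n$ charges every coordinate for an overshoot in every step, for a total of order $L\|\br\|^2/n$. In a sweep each coordinate overshoots at most once, which gives $L\|\br\|^2/n^2$. The main work is to show that freezing does not forfeit the available descent.
\end{remark}

\begin{theorem}\label{thm:rate}
Let $q=1-(1-p)^n$. Under Assumption~\ref{as}, Algorithm~\ref{alg:train} satisfies
\begin{align}
F(\bw_J)-F^*&\le LR^2\Big(\frac{128h^2}{J}+\frac{64D}{n^2J}\Big)\quad\text{for every erasure pattern},\label{eq:ra}\\
\mathbb E[F(\bw_J)]-F^*&\le LR^2\Big(\frac{32h^2}{qJ^2}+\frac{64D}{n^2J}\Big).\label{eq:rb}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

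\section{Fundamental Limits of Sign and Modulus Transmission}\label{sec:limits}
\subsection{Converse}
\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $N_0\ge1$ such that, for $N\ge N_0$, all $p$ and all $Q$,
\begin{equation}\label{eq:lower}
T^*(p,Q)\ge c\min\Big\{\frac{\sqrt N}{p},\ \Big(\frac{d'N}{p}\Big)^{1/3},\ \sqrt{d'N},\ d'\Big\},\qquad d'\triangleq\frac d{Q+1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The hard loss hides a few important coordinates among many decoys with the same sign. Moving the decoys is penalized through a smoothed maximum over blocks. A query therefore reveals only the few blocks near that maximum, and the decoys must be eliminated almost one block at a time.

\subsection{Minimax Round Complexity}
\begin{theorem}[Square-root law]\label{thm:main}
For every $N\ge1$, we have $T^*(0,0)=O(N\sqrt d\log d)$ and
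\begin{equation}\label{eq:upper}
T^*(p,Q)=\widetilde O\Big(\min\Big\{\frac{\sqrt N}p,\ \Big(\frac{dN^2}p\Big)^{1/3},\ N+N\sqrt{\frac{d}{1+Q/N}}\Big\}\Big).
\end{equation}
For every fixed $N\ge N_0$, uniformly over $p\in[0,1]$ and $0\le Q<d$,
\begin{equation}\label{eq:law}
T^*(p,Q)=\widetilde\Theta\Big(\min\Big\{\frac1p,\ \sqrt{\frac d{Q+1}}\Big\}\Big).
\end{equation}
If the side channel instead carries $B$ bits per round, $1\le B\le d$, the minimax number of rounds at fixed $N\ge N_0$ is $\widetilde\Theta(\min\{1/p,(d/B)^{1/3}\})$.
\end{theorem}

\begin{proof}
\emph{First term of \eqref{eq:upper}.} Nesterov's method reaches accuracy $\epsilon$ with $O(\sqrt N)$ gradients \cite[Sec.~2.2]{nes04}. Repeat each query until its modulus packet arrives, and apply Markov's inequality to the total waiting time.

\emph{Third term.} Put $h_d=\lceil\log_2(d+1)\rceil$ and choose
\[
J=\lceil192h_d^2N\rceil,\qquad k=\min\{d,1+\lfloor Q/(Jh_d)\rfloor\},\qquad n=\lceil\sqrt D/h_d\rceil.
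\]
At most $Q$ side bits are used. Since $h\le h_d$, \eqref{eq:ra} gives accuracy $\epsilon$ in $O(Nh_d(h_d+\sqrt D))$ rounds. Here $D=\widetilde O(1+d/(1+Q/N))$, and $D=d$ when $Q=0$.

\emph{Second term.} We may assume that this term is at most both $\sqrt N/p$ and $N\sqrt d$. Then $x=(d^2Np)^{1/3}$ satisfies $1\le x\le1/p$. Choose $k=1$, $n=\lceil x\rceil$ and $J=\lceil256dN/n^2+h\sqrt{128N/q}\rceil$. By \eqref{eq:rb} the expected error is at most $\epsilon/2$, so Markov's inequality applies. As $pn\le2$, we have $q\ge pn/3$. The number of rounds is therefore $\widetilde O(x+dN/x+\sqrt{Nx/p})=\widetilde O((dN^2/p)^{1/3})$.

\emph{Fixed accuracy.} Equation \eqref{eq:law} follows from \eqref{eq:lower} and \eqref{eq:upper}, because $d'\ge1$ and $(d'/p)^{1/3}\ge\min\{1/p,\sqrt{d'}\}$.

With $B$ bits per round, a $T$-round scheme has $Q=BT$. If $BT\ge d$, then $T\ge(d/B)^{1/3}$. Otherwise \eqref{eq:lower} gives $T\ge c\min\{1/p,\sqrt{d/(2BT)}\}$, which is the claimed converse. For achievability, use the parameters of the third term with $k=\lceil(dB^2)^{1/3}\rceil$. Sending one ranking takes $\lceil kh_d/B\rceil$ rounds. Both this number and $n$ are $\widetilde O((d/B)^{1/3})$.
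\end{proof}

\begin{remark}
At fixed accuracy and without side bits, sign reuse has a threshold at $p\approx d^{-1/2}$. Above it, discarding incomplete gradients is already optimal in order, whatever compensation rule is available. Below it, the cost of discarding grows as $1/p$, while that of the sweep stays at $\widetilde O(\sqrt d)$.
\end{remark}

\begin{remark}
The law also identifies what to protect after the signs. No encoding of the side bits beats the list of the largest coordinates by more than logarithmic factors, even if the encoder knows the whole loss function.
\end{remark}

\subsection{Heterogeneous Devices and Zero Gradient Entries}\label{sec:ext}
The gains above require signs of the global gradient.

\begin{proposition}\label{prop:het}
Let two devices hold convex $L$-smooth losses whose average satisfies Assumption~\ref{as}. Suppose that each sends its own sign and modulus packets, and that they share $Q$ side bits. If $N$ and $d'$ exceed an absolute constant, every scheme needs $\Omega(\min\{\sqrt N,d'\}/p)$ rounds in the worst case. Hence discarding is optimal in order for every $p$ when $d'\ge\sqrt N$.
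\end{proposition}

The convention $s(0)=1$ affects the law only by logarithmic factors.

\begin{proposition}\label{prop:tie}
Suppose that sign packets report zero entries by a third symbol. Then the number of rounds $T$ of every successful scheme satisfies \eqref{eq:lower}, with other absolute constants and with $Q$ replaced by $Q+\lceil\log_2(T+1)\rceil$.
\end{proposition}
Both propositions are proved in Appendix~\ref{app:ext}.

\section{Conclusion}\label{sec:end}
For smooth convex learning at fixed accuracy, $T$ sign packets and $Q$ side bits can replace the modulus packets exactly when $T^2(Q+1)$ is at least of order $d$, up to logarithmic factors. A simple sweep guided by a ranking attains this boundary. The exact dependence on the accuracy remains open. For signs alone and $N\le d$, our bounds are $\Omega(\sqrt{dN})$ and $O(N\sqrt d\log d)$. The upper bounds rely on convexity, and we make no claim about finding stationary points of the nonconvex losses also allowed in \cite{spfl}.

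\appendices
\section{Proof of Theorem \ref{thm:step}}\label{app:step}
Dividing $F$ by $L$ changes no sign, so assume $L=1$. Let $\bs=\br/n$ and define
\[
u_{t,i}=\sigma_i\partial_iF(\by_t),\qquad U_t=\sum_{i\in\cA_t}\eta_iu_{t,i},\qquad G=\sum_{t=1}^nU_t,\qquad c_t=\sum_{i\in\cA_{t-1}\setminus\cA_t}\eta_i^2.
\]
Then $\bu_0=|\bg|$, and $u_{t,i}\ge0$ for $i\in\cA_t$. A coordinate frozen at step $t$ has $u_{t-1,i}\ge0\ge u_{t,i}$. Each coordinate freezes at most once, so $\sum_tc_t\le\|\bs\|^2$.

\emph{Step 1: descent.} Lemma~\ref{lem:co}, with base point $\by_t$, gives
\begin{align}
F(\by_{t-1})-F(\by_t)&\ge\sum_{i\in\cA_{t-1}}\eta_iu_{t,i}+\tfrac12\|\bu_t-\bu_{t-1}\|^2\nonumber\\
&\ge U_t+\sum_{i\in\cA_{t-1}\setminus\cA_t}\big(\eta_iu_{t,i}+\tfrac12u_{t,i}^2\big)\ \ge\ U_t-\tfrac12c_t.\label{eq:one}
\end{align}
Summing over $t$ yields
\begin{equation}\label{eq:gain}
F(\by_n)-F(\bx)\le-G+\tfrac12\|\bs\|^2.
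\end{equation}

\emph{Step 2: variation of the gradient.} Let $s<t$. Between $\by_s$ and $\by_t$, only coordinates in $\cA_s$ move, each at most $t-s$ times. Thus $\langle\nabla F(\by_s),\by_s-\by_t\rangle\le(t-s)U_s$. By \eqref{eq:one}, $F(\by_t)-F(\by_s)\le\frac12\sum_{j=s+1}^tc_j$. Lemma~\ref{lem:co}, now with base point $\by_s$, gives
\[
\|\bu_t-\bu_s\|^2\le\sum_{j=s+1}^tc_j+2(t-s)U_s.
\]
For a given gap $e=t-s$, each $c_j$ appears in at most $e$ of these inequalities. Since $\sum_{e=1}^n1/e\le h$,
\[
\sum_{s<t}\frac{\|\bu_t-\bu_s\|^2}{(t-s)^2}\le h\Big(\|\bs\|^2+2\sum_{s=0}^{n-1}U_s\Big).
\]
Smoothness gives $U_0-U_1\le\sum_i\eta_i|u_{0,i}-u_{1,i}|\le\|\bs\|^2$, so $\sum_{s=0}^{n-1}U_s\le2G+\|\bs\|^2$. Put $\delta_i=\max_t|u_{t,i}-u_{0,i}|$. Applying Lemma~\ref{lem:max} to each coordinate, we obtain
\begin{equation}\label{eq:var}
\sum_i\delta_i^2\le4h^2\big(4G+3\|\bs\|^2\big).
\end{equation}

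\emph{Step 3: comparison with $\bv$.} If $\delta_i<|g_i|$, coordinate $i$ never freezes and contributes at least $r_i(|g_i|-\delta_i)$ to $G$. All contributions to $G$ are nonnegative, so $G\ge\sum_ir_i(|g_i|-\delta_i)_+$. For $0\le\bv\le\br/2$, this and \eqref{eq:var} give
\[
\langle\bv,|\bg|\rangle\le\sum_iv_i(|g_i|-\delta_i)_++\sum_iv_i\delta_i
\le\frac G2+\sum_i\frac{\delta_i^2}{32h^2}+8h^2\|\bv\|^2
\le G+\frac38\|\bs\|^2+8h^2\|\bv\|^2.
\]
Combining this with \eqref{eq:gain} proves \eqref{eq:step}.\hfill$\square$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
Let $\Gamma_j=j(j+1)/2$, $\Phi_j=\Gamma_j(F(\bw_j)-F^*)$ and $\bg=\nabla F(\bx_j)$. Since $\Gamma_j\bx_j=\Gamma_{j-1}\bw_{j-1}+j\bz_{j-1}$, convexity gives
\[
\Gamma_j(F(\bx_j)-F^*)-\Phi_{j-1}\le j\langle\bg,\bz_{j-1}-\bw^*\rangle.
\]
Apply \eqref{eq:ball} with $\rho=\beta_j\xi$, and use $\Gamma_j\beta_j=j$ and $\Gamma_j\beta_j^2\le2$. For every $\xi\in[0,2R]$,
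\begin{equation}\label{eq:pot}
\Phi_j-\Phi_{j-1}\le j\langle\bg,\bz_{j-1}-\bw^*\rangle-j\xi\|\bg\|+16h^2L\xi^2+\frac{32LDR^2}{n^2}.
\end{equation}
For $\xi=2R$, the first two terms have a nonpositive sum. Summing over $j$ and dividing by $\Gamma_J$ proves \eqref{eq:ra}.

For \eqref{eq:rb}, assume $q>0$. Let $\bz'=\Pi(\bz_{j-1}-j\bg/(32h^2L))$, whether or not a modulus packet arrives. Take $\xi=\|\bz'-\bz_{j-1}\|$. The optimality condition of the projection gives
\[
j\langle\bg,\bz'-\bw^*\rangle\le16h^2L\big(\|\bz_{j-1}-\bw^*\|^2-\|\bz'-\bw^*\|^2-\xi^2\big).
\]
Also $\langle\bg,\bz_{j-1}-\bz'\rangle\le\xi\|\bg\|$. Given the past, $\bz_j$ equals $\bz'$ with probability $q$ and $\bz_{j-1}$ otherwise. Hence \eqref{eq:pot} implies
\[
\mathbb E[\Phi_j-\Phi_{j-1}]\le\frac{16h^2L}{q}\,\mathbb E\big[\|\bz_{j-1}-\bw^*\|^2-\|\bz_j-\bw^*\|^2\big]+\frac{32LDR^2}{n^2}.
\]
Summing over $j$ and dividing by $\Gamma_J$ proves \eqref{eq:rb}.\hfill$\square$

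\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Maxima of shifted functions are a classical source of lower bounds \cite{nemirovski}. We use Nesterov's smoothing \cite{nes05}, and random shifts that make near-ties rare, as in \cite{mpx}. Side bits are handled by the direct-product argument for decision trees \cite{nrs,shaltiel}, whose proof we include.

\subsection{A Smoothed Maximum}
For $\mu>0$, let $S_\mu(\bv)=\max_{\boldsymbol\lambda}\{\langle\boldsymbol\lambda,\bv\rangle-\frac\mu2\|\boldsymbol\lambda\|^2\}$, where $\boldsymbol\lambda$ ranges over the probability simplex. The maximizer is the projection of $\bv/\mu$ onto the simplex, and it equals $\nabla S_\mu(\bv)$. Thus $S_\mu$ is convex, nondecreasing and $(1/\mu)$-smooth, and
\[
\max_jv_j-\mu/2\le S_\mu(\bv)\le\max_jv_j.
\]
The weights are $\lambda_j=(v_j-\ell)_+/\mu$, where the \emph{level} $\ell$ is the unique solution of $\sum_j(v_j-\ell)_+=\mu$. Let $\ell^{-j}$ be the level after entry $j$ is deleted. The level equation gives two facts.
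\begin{itemize}
\item[(a)] $\lambda_j=0$ if and only if $v_j\le\ell^{-j}$. In that case, deleting entry $j$ changes no other weight.
\item[(b)] $v_i\le\ell^{-j}+\mu$ for all $i\ne j$.
\end{itemize}

\subsection{The Basic Instance}
Fix integers $0\le M\le T$ and $m\ge200$. Put $\kappa=100(M+1)$ and $b=200(T+1)\ge2\kappa$. Split $bm$ coordinates into blocks $\mathcal B_1,\dots,\mathcal B_b$ of size $m$. Draw the following independently and uniformly:
\begin{itemize}
\item a \emph{spare} coordinate $a_j\in\mathcal B_j$ and a shift $\theta_j\in\{0,1/b,\dots,(b-1)/b\}$ for each $j\in[b]$;
\item a tuple $(j_1,\dots,j_\kappa)$ of distinct blocks, whose spares we call the \emph{keys};
\item a shift $\alpha_i\in\{0,1/\kappa,\dots,(\kappa-1)/\kappa\}$ for each $i\in[\kappa]$.
\end{itemize}
Let $\phi(x)$ equal $0$ for $x\ge0$, $x^2/2$ on $[-1,0]$, and $-x-1/2$ for $x\le-1$. With $C=1200$, define $f=W+P$, where
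\begin{align*}
W(\bw)&=S_{1/b}\Big(\Big(\theta_j+\frac Cm\sum_{i\in\mathcal B_j\setminus\{a_j\}}\phi(w_i)\Big)_{j\in[b]}\Big),\\
P(\bw)&=S_{1/\kappa}\big(-2,\ \alpha_1+w_{a_{j_1}},\ \dots,\ \alpha_\kappa+w_{a_{j_\kappa}}\big).
\end{align*}
Both functions are convex, and they depend on disjoint sets of coordinates.

\emph{Smoothness.} The function $P$ is $\kappa$-smooth. The entries inside $W$ depend on disjoint blocks, and each is $(C/\sqrt m)$-Lipschitz and $(C/m)$-smooth. By the chain rule, $W$ is $(C^2b/m+C/m)$-smooth. Hence $f$ is $L_0$-smooth with
\[
L_0=\max\{\kappa,\,2C^2b/m\}.
\]

\emph{Minimizer.} Let $\bw^*$ equal $-3$ on the keys and $0$ elsewhere. Then $\nabla W(\bw^*)=0$. Every key entry of $P$ is at most $-2-1/\kappa$, so it has weight zero and $\nabla P(\bw^*)=0$. Thus $\bw^*$ minimizes both functions, with
\[
\|\bw^*\|^2=9\kappa,\qquad W(\bw^*)\le1,\qquad P(\bw^*)=-2-1/(2\kappa).
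\]

\emph{A stronger oracle.} We give the PS the exact vector $\nabla W(\bw)$ in each of $T$ rounds, and $\nabla P(\bw)$ in at most $M$ prescribed rounds. Since $\nabla P\ge0$ and $\nabla W$ vanishes on the keys, $s(\nabla f)=s(\nabla W)$. This oracle therefore determines all sign packets, as well as the modulus packets of the prescribed rounds. We say that $\hat\bw$ \emph{solves} $f$ if $f(\hat\bw)-f(\bw^*)\le1$.

\begin{lemma}\label{lem:base}
Every deterministic strategy with this oracle solves $f$ with probability at most $1/16$.
\end{lemma}
\begin{proof}
\emph{Step 1: the form of a solution.} Call coordinate $i$ \emph{moved} if $\hat w_i\le-1$. Call $\hat\bw$ \emph{sparse} if each block has at most $m/100$ moved coordinates. If $\hat\bw$ is not sparse, some block has at least $m/200$ moved coordinates besides its spare. The entry of that block is then at least $3$, so $W(\hat\bw)>W(\bw^*)+1$. If the first key is not moved, then $P(\hat\bw)>-1-1/(2\kappa)=P(\bw^*)+1$. Hence every solution is sparse and moves the first key.

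\emph{Step 2: few entries are exposed.} Call a block \emph{exposed} if its entry in $W$ has positive weight at some query. Call a key \emph{exposed} if its entry in $P$ has positive weight in some prescribed round. We claim that
\begin{equation}\label{eq:exposed}
\mathbb E[\text{number of exposed blocks}]\le2T,\qquad\mathbb E[\text{number of exposed keys}]\le2M.
\end{equation}
Extend the strategy arbitrarily to all answer sequences. Consider its run with entry $j$ deleted from $W$. This run does not depend on $\theta_j$. By (a), it makes the same queries as the actual run, up to and including the query that first exposes block $j$. At that query $v_j>\ell^{-j}$, and there are two cases.
\begin{itemize}
\item If $v_j>\ell^{-j}+1/b$, then (b) shows that $v_j$ is the unique largest entry. This happens for at most one block in each round of the actual run.
\item Otherwise $v_j\in(\ell^{-j},\ell^{-j}+1/b]$. Then $\theta_j$ lies in one of $T$ half-open intervals of length $1/b$, which are computed along the deleted run and do not depend on $\theta_j$. This has probability at most $T/b$.
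\end{itemize}
Summing over the blocks gives $T+b\cdot T/b=2T$. The same argument, applied to $P$ and the prescribed rounds, gives $2M$. The bound for blocks also holds, with the same proof, after a key entry has been deleted from $P$.

\emph{Step 3: the first key is rarely moved.} The keys are exchangeable, so the first key is exposed with probability at most $2M/\kappa$. If it is not exposed, the actual run equals the run $\mathcal R$ in which its entry is deleted from $P$.

Call a block \emph{free} if it is not among $j_2,\dots,j_\kappa$. Let $E_j$ be the event that block $j$ is free and the output of $\mathcal R$ is sparse and moves $a_j$. The run $\mathcal R$ does not use $j_1$. Given all other variables, $j_1$ is uniform over the free blocks, of which there are at least $b/2$. Therefore
\[
\Pr(f\text{ is solved})\le\frac{2M}\kappa+\frac2b\sum_{j=1}^b\Pr(E_j).
\]
If block $j$ is not exposed in $\mathcal R$, then $\mathcal R$ equals the run $\mathcal R_j$ in which entry $j$ is also deleted from $W$. When block $j$ is free, $\mathcal R_j$ does not use $a_j$. A sparse output of $\mathcal R_j$ then moves $a_j$ with conditional probability at most $1/100$. By \eqref{eq:exposed}, $\sum_j\Pr(E_j)\le2T+b/100$. Hence
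\[
\Pr(f\text{ is solved})\le\frac{2M}\kappa+\frac{4T}b+\frac1{50}\le\frac3{50}<\frac1{16}.\qedhere
\]
\end{proof}

\subsection{Independent Copies}
\begin{lemma}\label{lem:prod}
Let a deterministic strategy query $e$ independent basic instances in parallel, with one query to each in every round. It solves all of them with probability at most $16^{-e}$.
\end{lemma}
\begin{proof}
The prior has finite support. For a set $X$ of instances, let $V_\tau(X)$ be the largest prior mass of instances in $X$ that a single-instance strategy can solve using rounds $\tau+1,\dots,T$. We claim that a joint strategy using those rounds solves all components on a subset of $X_1\times\dots\times X_e$ of mass at most $\prod_iV_\tau(X_i)$.

For $\tau=T$, the output is fixed and the solved set is a product, so the claim holds. For $\tau<T$, the next query partitions each $X_i$ into cells $X_{i,y}$ according to the answer $y$. By backward induction, the solved mass is at most
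\[
\sum_{y_1,\dots,y_e}\prod_iV_{\tau+1}(X_{i,y_i})=\prod_i\sum_yV_{\tau+1}(X_{i,y})\le\prod_iV_\tau(X_i).
\]
Take $\tau=0$ and apply Lemma~\ref{lem:base}.
\end{proof}

Let $F$ be the sum of $\nu=Q+2$ independent basic instances on disjoint coordinates. Any remaining coordinates are unused. Then $F$ is $L_0$-smooth and has a minimizer of norm $R_0=3\sqrt{\kappa\nu}$.

An output with $F(\hat\bw)-F^*\le\nu/2$ solves at least $\nu/2$ copies. Apply Lemma~\ref{lem:prod} to each set of $\lceil\nu/2\rceil$ copies, after conditioning on the others. A deterministic strategy without side bits thus reaches accuracy $\nu/2$ with probability at most $2^\nu16^{-\nu/2}=2^{-\nu}$. Each of the $2^Q$ side-bit strings defines one such strategy. By a union bound, the success probability is at most $1/4$ for every encoder.

\subsection{Choice of Parameters}
The rescaled loss $\bw\mapsto(2\epsilon/\nu)F(R_0\bw/R)$ turns accuracy $\nu/2$ into accuracy $\epsilon$. It satisfies Assumption~\ref{as} if $18\kappa L_0\le N$. With $m=\max\{200,\lceil36C^2\kappa b/N\rceil\}$, the construction is therefore valid whenever
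\begin{equation}\label{eq:fit}
18\kappa^2\le N\qquad\text{and}\qquad\nu bm\le d.
\end{equation}
Given a scheme with $T\ge1$ rounds, set $M=\min\{T,\lfloor5pT\rfloor\}$. By Markov's inequality, more than $M$ modulus packets arrive with probability at most $1/5$. Condition on the erasure pattern and on all randomness of the scheme. Under \eqref{eq:fit}, the success probability averaged over $F$ is at most $1/5+1/4<1/2$. Hence the scheme fails the requirement for some $F$.

Finally, $\kappa=O(1+pT)$ and
\[
\nu bm=O\Big((Q+1)\Big(T+\frac{T^2}N+\frac{pT^3}N\Big)\Big).
\]
For large $N_0$ and small $c$, condition \eqref{eq:fit} thus holds whenever $T$ is at most the right-hand side of \eqref{eq:lower}.\hfill$\square$

\section{Proofs of Propositions \ref{prop:het} and \ref{prop:tie}}\label{app:ext}
\begin{proof}[Proof of Proposition~\ref{prop:het}]
Given a $T$-round scheme, put $M=\lfloor10pT\rfloor$. Use the rescaled construction of Appendix~\ref{app:lower} with $M$ rounds, all of them prescribed. The partial derivatives of all these losses are smaller in absolute value than some common constant $\zeta$. Give the two devices the losses $F(\bw)\pm\zeta\sum_iw_i$.

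Their sign packets are constant, so only rounds in which a modulus packet arrives need an oracle call. With probability at least $4/5$, there are at most $M$ such rounds. The success probability is again at most $1/5+1/4$ under \eqref{eq:fit}. Here $b=2\kappa=200(M+1)$, and $18\kappa^2\le N$ implies $m=O(1)$. Thus \eqref{eq:fit} holds when $M+1$ is at most a small constant times $\min\{\sqrt N,d'\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tie}]
Take the unscaled loss $F$ with $\nu=Q+\lceil\log_2(T+1)\rceil+2$ copies. For $\gamma>0$, define
\[
H(\bw)=F(\bw)-F^*+\gamma\sum_{i=1}^d\ln(1+e^{w_i}),\qquad\widetilde F=\frac\nu4\,\phi\Big(1-\frac{4H}\nu\Big).
\]
The function $\widetilde F$ is convex and nonnegative. For small enough $\gamma$, it vanishes at the minimizer of $F$ constructed above, and $\|\nabla H\|^2=O(\nu)$ everywhere. Hence $\widetilde F$ is $O(L_0)$-smooth.

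Call $\bw$ \emph{good} if $F(\bw)-F^*\le\nu/2$. At every other point, $\widetilde F>\nu/8$ and $\nabla\widetilde F=\nabla H$. The stronger oracle determines the three-valued signs of $\nabla H$. Indeed, these signs are positive on the keys whether or not the terms $\nabla P$ are included. In prescribed rounds the oracle determines $\nabla H$ itself.

A scheme running on $\widetilde F$ can therefore be simulated until it first produces a good point. If it reaches accuracy $\nu/8$, such a point occurs among its $T$ queries and its output. A union bound over the side bits and these $T+1$ positions gives probability at most $(T+1)2^{Q-\nu}\le1/4$. The erasures and the rescaling are handled as in Appendix~\ref{app:lower}, with other absolute constants.
\end{proof}

\end{document}
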